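\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\LL}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of MAP Recovery for\\ Smooth Message Passing with Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum a posteriori (MAP) inference in a graphical model is often carried out by smooth message passing on a linear programming (LP) relaxation, followed by rounding. Lee, Pacchiano and Jordan bounded the number of iterations that edge-based message passing needs to return the exact MAP assignment when the relaxation is tight and has a unique solution. This paper gives a short, elementary proof of their theorem, with the same constants, for both the cyclic and the greedy algorithm. One quantity, the cross-entropy between the uniform marginals and the current iterate, bounds both the running time and the rounding error. The proof uses neither duality nor the solution of the regularized problem, and it shows that a much coarser stopping tolerance suffices.
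\end{abstract}

\section{INTRODUCTION}

Finding the most probable configuration of a discrete graphical model, known as \emph{maximum a posteriori} (MAP) inference, is NP-hard in general. A standard approach replaces it by a linear program (LP) over the local polytope $\LL_2$ \citep{wainwright2008}. Adding an entropy term to this LP leads to \emph{smooth} message passing algorithms, whose updates are local and have a closed form. Their iterates are fractional and typically lie outside $\LL_2$, so it is not evident that rounding an iterate gives the right answer.

\citet{lee2020a} proved that it does, after an explicit number of iterations, whenever the LP has a unique solution and that solution is integral. Their argument compares the last iterate with the optimum of the regularized LP, and then compares that optimum with the MAP assignment. The first comparison takes most of the work, because the iterate is infeasible and entropy is not Lipschitz near the boundary of the simplex.

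In this work we prove the same theorem without either comparison. For every iterate $\mu$, the vector $-\log\mu$ is a \emph{nonnegative} cost that agrees on $\LL_2$ with the scaled LP objective, up to an additive constant. In this cost, the price of $\mu$ itself is its entropy. The price of the uniform point $u$ decreases at every iteration, which bounds the running time. When the algorithm stops, there is a feasible point that rounds as $\mu$ does and lies entrywise below $\mu$ plus a small multiple of $u$. Since the cost is nonnegative, this point is cheap, and so it must put most of its weight on the MAP assignment.

\section{RELATED WORK}

The algorithms studied here are smoothed versions of max-sum diffusion \citep{werner2007} and go back to \citet{ravikumar2010}. The result we reprove is Theorem~3 of \citet{lee2020a}. Their proof of termination uses a dual Lyapunov function, a bound on its maximum, and two further $l_1$ lemmas for the cyclic order. Their proof of correctness regards the iterate as the regularized optimum over a perturbed ``slack'' polytope. It moves points between that polytope and $\LL_2$ in both directions, using the transport rounding lemma of \citet{altschuler2017}, and pushes them away from the boundary to control the entropy. The resulting stability estimate is combined with the exponential approximation bound of \citet{weed2018}. \citet{lee2020b} later obtained LP-value and recovery guarantees for randomized and accelerated variants. Their analysis retains the slack polytope and the transport rounding, and their recovery guarantee again passes through the regularized optimum. None of these tools is needed below.

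Several of our ingredients are known, and we reprove each in the form required. Lemma~\ref{lem:step} is a case of the Pythagorean identity of \citet{csiszar1975}. Combining such an identity with Pinsker's inequality is how \citet{altschuler2017} and \citet{chakrabarty2018} analyze Sinkhorn's algorithm; the latter measure progress against a fixed feasible point, as we do. The count of relevant updates in a cyclic pass, and the use of uniform averages to bound the total progress, come from \citet{lee2020a}. Making marginals feasible by a linear correction and a mixture with the uniform distribution appears in \citet{meshi2012}, who use it to bound the regularized objective. The last step, from a small objective gap to a large weight on the optimal extreme point, is in \citet{weed2018}.

Our contribution is the estimate in Lemma~\ref{lem:round}. The correction is dominated entrywise by a multiple of the uniform point, so its cost is bounded by the same potential that proves termination. This observation replaces the stability analysis.

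\section{BACKGROUND}

Logarithms, exponentials and inequalities of vectors are taken entrywise, and $\ip{\cdot}{\cdot}$ is the sum of entrywise products.

\subsection{Pairwise Models}

Let $\G=(\V,\EE)$ be a graph with $n$ vertices, $m=|\EE|$ edges and maximum degree $\deg(\G)$. As in \citet{lee2020a}, no vertex is isolated, so $n\le 2m$. Each vertex takes a label from a set $\chi$ of size $d\ge2$. Given real costs $C$, a MAP assignment minimizes
\[
\sum_{i\in\V}C_i(x_i)+\sum_{e=ij\in\EE}C_e(x_i,x_j)\qquad\text{over } x\in\chi^n .
\]
A \emph{marginal vector} $\mu$ has, like $C$, a block $\mu_i\in\R^d$ for each vertex and a block $\mu_e\in\R^{d\times d}$ for each edge. It is \emph{normalized} if every block is a probability distribution. For an edge $e$ with endpoints $i,j$, in either order, define the marginal and the \emph{slack} of the pair $(e,i)$ by
\[
\mu_{e\to i}(x_i)=\sum_{x_j}\mu_e(x_i,x_j),\qquad \nu_{e,i}=\mu_{e\to i}-\mu_i .
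\]

\subsection{The Local Relaxation}

The local polytope $\LL_2$ consists of the normalized vectors whose slacks all vanish. It contains the indicator vector of every assignment, and also the \emph{uniform point} $u$, given by $u_i\equiv1/d$ and $u_e\equiv1/d^2$. The relaxation is
\begin{equation}\tag{LP}\label{eq:lp}
\min\ \ip{C}{p}\quad\text{s.t.}\quad p\in\LL_2 .
\end{equation}
It is \emph{tight with a unique solution} if it has exactly one optimal extreme point $\mu^*$ and $\mu^*$ is integral. Then $\mu^*$ is the indicator vector of the MAP assignment $x^*$. In this case $\Delta>0$ denotes the minimum of $\ip{C}{v-\mu^*}$ over the extreme points $v\neq\mu^*$ of $\LL_2$.

\subsection{Cross-Entropy}

For a positive normalized $\mu$ and any marginal vector $p$, let
\[
F(p,\mu)=\ip{p}{-\log\mu}.
\]
This is a linear function of $p$ with positive coefficients. For normalized $p$ we write $\KL(p\|\mu)=F(p,\mu)+\ip{p}{\log p}$, the sum of the Kullback--Leibler divergences of the blocks.

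We use two textbook facts. The first is Pinsker's inequality, $\KL(a\|b)\ge\frac12\|a-b\|_1^2$ for probability distributions $a,b$. The second is that a distribution on $k$ points has entropy at most $\log k$, so that
\begin{equation}\label{eq:R}
F(\mu,\mu)\le R:=(n+2m)\log d .
\end{equation}

\section{SMOOTH MESSAGE PASSING}

Edge-based message passing (EMP) takes parameters $\eta,\epsilon>0$. It starts from the vector $\mu^{(1)}$ obtained by normalizing each block of $\exp(-\eta C)$. An \emph{update} of the pair $(e,i)$ changes only the blocks $i$ and $e$, setting
\begin{equation}\label{eq:update}
\mu_i'(x_i)=\frac{\mu_i(x_i)\,g(x_i)}{z},\qquad
\mu_e'(x_i,x_j)=\frac{\mu_e(x_i,x_j)}{z\,g(x_i)},
\end{equation}
where $g(x)=\sqrt{\mu_{e\to i}(x)/\mu_i(x)}$ and $z=\sum_x\sqrt{\mu_i(x)\mu_{e\to i}(x)}$. This is the consistency projection of \citet{lee2020a} followed by their normalization. Both $\mu_i'$ and $\mu'_{e\to i}$ equal $\sqrt{\mu_i\,\mu_{e\to i}}/z$. Hence all iterates are positive and normalized, and the slack of a pair is zero immediately after that pair is updated.

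As long as some pair has $\|\nu_{e,i}\|_1\ge\epsilon$, the algorithm performs another \emph{iteration}. There are two variants:
\begin{itemize}
\item An iteration of \textbf{EMP-cyclic} passes once through the edges $e=ij$, updating $(e,i)$ and then $(e,j)$.
\item An iteration of \textbf{EMP-greedy} updates one pair for which $\|\nu_{e,i}\|_1$ is largest.
\end{itemize}
On stopping, EMP \emph{rounds} the iterate: it gives each vertex $i$ a label that maximizes $\mu_i$.

\section{THEORETICAL ANALYSIS}\label{sec:analysis}

We first bound the number of iterations and then show that the output is correct. Both parts use the potential $F(u,\mu)$. For a block $a\in\V\cup\EE$, let $k_a\in\{d,d^2\}$ be its number of entries, and put $Z_a=\sum_x e^{-\eta C_a(x)}$ and $\sigma_a=\sum_x\eta C_a(x)$. Then
\begin{equation}\label{eq:init}
F(p,\mu^{(1)})=\eta\ip{C}{p}+\sum_a\log Z_a\qquad\text{for all }p\in\LL_2 .
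\end{equation}
The constants in the theorem of \citet{lee2020a} are
\[
S=\sum_a\Big(\log Z_a+\frac{\sigma_a}{k_a}\Big),\qquad
\mathcal S_0=\min\big(\|\eta C/d+\exp(-\eta C)\|_1,\ S\big).
\]
By \eqref{eq:init}, $S$ is exactly the initial potential $F(u,\mu^{(1)})$. Set $\kappa=\deg(\G)+1$ for EMP-cyclic and $\kappa=1$ for EMP-greedy.

\begin{theorem}\label{thm:stop}
For all $\eta,\epsilon>0$, EMP stops after fewer than $4\kappa\mathcal S_0/\epsilon^2$ iterations.
\end{theorem}

The reason is that an update lowers $F(p,\cdot)$ by the same amount for every feasible $p$.

\begin{lemma}\label{lem:step}
If an update takes $\mu$ to $\mu'$, then for every $p\in\LL_2$,
\begin{equation}\label{eq:step}
F(p,\mu)-F(p,\mu')=\KL(\mu'\|\mu)\ge\tfrac14\|\mu'-\mu\|_1^2 .
\end{equation}
Consequently, every iterate $\mu$ satisfies
\begin{equation}\label{eq:inv}
F(u,\mu)\le S\qquad\text{and}\qquad
F(p,\mu)-F(v,\mu)=\eta\ip{C}{p-v}\quad\text{for all }p,v\in\LL_2 .
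\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:update}, every normalized $p$ satisfies
\[
F(p,\mu)-F(p,\mu')=\ip{p_i-p_{e\to i}}{\log g}-2\log z .
\]
The inner product vanishes for $p\in\LL_2$. It also vanishes for $p=\mu'$, where the left side is $\KL(\mu'\|\mu)$. This proves the equality in \eqref{eq:step}. Pinsker's inequality on the two changed blocks gives
\[
\KL(\mu'\|\mu)\ge\tfrac12\|\mu_i'-\mu_i\|_1^2+\tfrac12\|\mu_e'-\mu_e\|_1^2\ge\tfrac14\|\mu'-\mu\|_1^2 .
\]
Finally, \eqref{eq:inv} holds at $\mu^{(1)}$ by \eqref{eq:init}, and each update preserves it by \eqref{eq:step}.
\end{proof}

The next lemma serves only to match the published form of the bound.

\begin{lemma}\label{lem:S}
$\mathcal S_0=S$.
\end{lemma}

\begin{proof}
The entries of $\eta C/d+\exp(-\eta C)$ sum to $\sum_a(Z_a+\sigma_a/d)$. It therefore suffices to show, for each block, that $s:=\log Z+\sigma/k\le Z+\sigma/d$. If $k=d$ or $\sigma\ge0$, this follows from $\log Z\le Z$. Otherwise $k=d^2$ and $\sigma<0$. The AM--GM inequality $Z\ge ke^{-\sigma/k}$ then gives $s\ge0$ and $d\le\sqrt Z$. Since $0\le\log Z\le\sqrt Z$, we get $s\le ds=d\log Z+\sigma/d\le Z+\sigma/d$.
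\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stop}]
Each iteration updates some pair $(e,i)$ whose slack had norm at least $\epsilon$ when the iteration began. That slack therefore moves to zero at some point in the iteration. It is affected only by updates that change block $e$ or block $i$, and the iteration contains at most $\kappa$ of these. For EMP-cyclic they are the updates $(e',i)$ with $e'\ni i$ and the update of $e$ at its other endpoint.

An update $\mu\to\mu'$ moves $\nu_{e,i}$ by at most $\|\mu'-\mu\|_1$ in $l_1$ norm, so the lengths $\|\mu'-\mu\|_1$ of these updates sum to at least $\epsilon$. By Cauchy--Schwarz, their squares sum to at least $\epsilon^2/\kappa$. By \eqref{eq:step}, the iteration lowers $F(u,\mu)$ by at least $\epsilon^2/(4\kappa)$. This potential starts at $S=\mathcal S_0$ and stays positive.
\end{proof}

We can now state the main theorem, with its original hypotheses and bounds.

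\begin{theorem}[{\citealp[Theorem~3]{lee2020a}}]\label{thm:main}
Suppose that \eqref{eq:lp} is tight with a unique solution, and that
\[
\eta\ge\frac{2\log(16n^2d^2)+16|\EE|d^2}{\min(\Delta,\frac1{128})},\qquad
\epsilon^{-1}>\big(25\,d\deg(\G)|\EE|\big)^2\max(\eta\|C\|_\infty,68).
\]
Then EMP-cyclic returns the MAP assignment within $\lceil4\mathcal S_0(\deg(\G)+1)/\epsilon^2\rceil$ iterations, and EMP-greedy returns it within $\lceil4\mathcal S_0/\epsilon^2\rceil$ iterations.
\end{theorem}

The key step finds a nearly optimal feasible point that rounds exactly as the iterate does. It holds for all $\eta,\epsilon>0$ and does not require tightness.

\begin{lemma}\label{lem:round}
Let $\mu$ be an iterate with $\|\nu_{e,i}\|_1\le\epsilon$ for all pairs $(e,i)$. There is a point $p\in\LL_2$ with vertex blocks $p_i(x)=(\mu_i(x)+\epsilon)/(1+d\epsilon)$ such that
\[
\eta\ip{C}{p-v}\le R+2d\epsilon S\qquad\text{for all }v\in\LL_2 .
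\]
\end{lemma}

\begin{proof}
Each slack has entries summing to zero, so these entries lie in $[-\epsilon/2,\epsilon/2]$. Define
\[
q_i(x_i)=\mu_i(x_i)+\epsilon,\qquad
q_e(x_i,x_j)=\mu_e(x_i,x_j)+\frac{\epsilon-\nu_{e,i}(x_i)-\nu_{e,j}(x_j)}{d}.
\]
The last fraction lies in $[0,2\epsilon/d]$, and hence
\begin{equation}\label{eq:dom}
\mu\le q\le\mu+2d\epsilon\,u .
\end{equation}
Summing over $x_j$ gives $q_{e\to i}(x_i)=\mu_{e\to i}(x_i)+\epsilon-\nu_{e,i}(x_i)=q_i(x_i)$, and likewise at $j$. Thus $q$ has zero slacks and all its blocks have mass $1+d\epsilon$, so $p:=q/(1+d\epsilon)$ lies in $\LL_2$. Since $F(\cdot,\mu)$ is linear with positive coefficients, \eqref{eq:inv}, \eqref{eq:dom} and \eqref{eq:R} give
\[
\eta\ip{C}{p-v}=F(p,\mu)-F(v,\mu)\le F(q,\mu)\le F(\mu,\mu)+2d\epsilon F(u,\mu)\le R+2d\epsilon S.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:stop}, EMP stops within the stated number of iterations. Apply Lemma~\ref{lem:round} to the last iterate $\mu$. Write the resulting $p$ as a convex combination of extreme points of $\LL_2$, and let $1-\gamma$ be the weight of $\mu^*$. Then $\gamma\Delta\le\ip{C}{p-\mu^*}$, so for every vertex $i$,
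\begin{equation}\label{eq:weight}
p_i(x_i^*)\ge1-\gamma\ge1-\frac{R+2d\epsilon S}{\eta\Delta}.
\end{equation}

It remains to insert the constants. Let $M=\max(\eta\|C\|_\infty,68)$. From $n\le2m$ and $\log d\le d-1\le d^2/4$ we have $R\le4m\log d\le md^2$. Block $a$ contributes at most $\log k_a+2\eta\|C\|_\infty$ to $S$, so
\begin{equation}\label{eq:Sbound}
S\le R+6m\eta\|C\|_\infty\le4md+6mM\le4mdM .
\end{equation}
The hypotheses imply $\eta\Delta\ge16md^2$ and $\epsilon^{-1}>625\,md^2M$. Hence $2d\epsilon S<8/625<1/50$, and \eqref{eq:weight} gives $p_i(x_i^*)>7/8$. Therefore $x_i^*$ is the unique maximizer of $p_i$. As $p_i$ is an increasing affine function of $\mu_i$, it is also the unique maximizer of $\mu_i$, and EMP returns $x^*$.
\end{proof}

\paragraph{Weaker hypotheses.} By \eqref{eq:weight}, recovery needs only $\eta\Delta>2R+4d\epsilon S$. This condition holds whenever
\[
\eta\ge\frac{8(n+2m)\log d}{\Delta}\qquad\text{and}\qquad
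\epsilon\le\min\Big(\frac1{2d},\ \frac{\Delta}{50\,dm\|C\|_\infty}\Big).
\]
Indeed, the first inequality in \eqref{eq:Sbound} then gives $2R+4d\epsilon S\le4R+\frac{24}{50}\eta\Delta<\eta\Delta$. For comparison, the hypotheses of Theorem~\ref{thm:main} force $\epsilon^{-1}>10^4d^4\deg(\G)^2m^3\|C\|_\infty/\Delta$.

\section{CONCLUSION}

We derived the recovery theorem of \citet{lee2020a} from one identity, \eqref{eq:step}, and one entrywise inequality, \eqref{eq:dom}. The cross-entropy against the uniform point counts the iterations and also bounds the cost of making the last iterate feasible, so the regularized optimum never has to be considered. The appendix, which the proof above does not use, shows that the guarantee persists if the algorithm is run past its stopping time.

\begin{thebibliography}{10}

\bibitem[Altschuler et~al.(2017)]{altschuler2017}
J.~Altschuler, J.~Weed, and P.~Rigollet.
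Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration.
In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1705.09634.

\bibitem[Chakrabarty and Khanna(2018)]{chakrabarty2018}
D.~Chakrabarty and S.~Khanna.
Better and simpler error analysis of the Sinkhorn--Knopp algorithm for matrix scaling.
arXiv:1801.02790, 2018.

\bibitem[Csisz\'ar(1975)]{csiszar1975}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Annals of Probability}, 3(1):146--158, 1975.

\bibitem[Lee et~al.(2020a)]{lee2020a}
J.~N. Lee, A.~Pacchiano, and M.~I. Jordan.
Convergence rates of smooth message passing with rounding in entropy-regularized MAP inference.
In \emph{International Conference on Artificial Intelligence and Statistics}, PMLR 108:3003--3014, 2020a. arXiv:1907.01127.

\bibitem[Lee et~al.(2020b)]{lee2020b}
J.~N. Lee, A.~Pacchiano, P.~Bartlett, and M.~I. Jordan.
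Accelerated message passing for entropy-regularized MAP inference.
In \emph{International Conference on Machine Learning}, 2020b. arXiv:2007.00699.

\bibitem[Meshi et~al.(2012)]{meshi2012}
O.~Meshi, T.~Jaakkola, and A.~Globerson.
Convergence rate analysis of MAP coordinate minimization algorithms.
In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem[Ravikumar et~al.(2010)]{ravikumar2010}
P.~Ravikumar, A.~Agarwal, and M.~J. Wainwright.
Message-passing for graph-structured linear programs: Proximal methods and rounding schemes.
\emph{Journal of Machine Learning Research}, 11:1043--1080, 2010.

\bibitem[Wainwright and Jordan(2008)]{wainwright2008}
M.~J. Wainwright and M.~I. Jordan.
Graphical models, exponential families, and variational inference.
\emph{Foundations and Trends in Machine Learning}, 1(1--2):1--305, 2008.

\bibitem[Weed(2018)]{weed2018}
J.~Weed.
An explicit analysis of the entropic penalty in linear programming.
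In \emph{Conference on Learning Theory}, 2018. arXiv:1806.01879.

\bibitem[Werner(2007)]{werner2007}
T.~Werner.
A linear programming approach to max-sum problem: A review.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 29(7):1165--1179, 2007.

\end{thebibliography}

\appendix

\section{Running Past the Stopping Time}

Theorem~\ref{thm:main}, like the original, concerns EMP with its stopping test. One may instead drop the test and run the full stated number of iterations. The output is the same.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}, let $\mu$ be the iterate at which EMP stops, and let $\mu'$ be obtained from $\mu$ by any further updates. Then $\mu'$ rounds to $x^*$.
\end{proposition}

\begin{proof}
Take $p$ and $q$ from the proof of Lemma~\ref{lem:round}. By \eqref{eq:dom}, the vector $w=(q-\mu)/(d\epsilon)$ satisfies $0\le w\le2u$, and each of its blocks has mass one. Also $p=(\mu+d\epsilon w)/(1+d\epsilon)$. By \eqref{eq:step} and convexity of the divergence,
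\[
\KL(p\|\mu')\le\KL(p\|\mu)\le d\epsilon\,\KL(w\|\mu)\le d\epsilon\,F(w,\mu)\le2d\epsilon S<\tfrac1{50}.
\]
Pinsker's inequality gives $\|p_i-\mu_i'\|_1<1/5$ for every vertex $i$. Hence $\mu_i'(x_i^*)>7/8-1/5>1/2$.
\end{proof}

\end{document}
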